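\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}

\title{An Elementary Proof of the Coding Theorem\\ for the Abstract Nanopore Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nanopore sequencer reads stored DNA through a sliding window of $k$ bases. Hulett, Chandak and Wootters modeled this by a deterministic map $f$ from windows to current levels. Their coding theorem gives rate within $\eps$ of capacity, with linear-time encoding and decoding, after $O(\frac1\eps 4^{1/\eps})$ preprocessing, where the constants depend on $f$. Its proof uses automata, generating functions and an asymptotic theorem for regular languages. We replace all three by one elementary counting inequality. For sufficiently long strands, the resulting scheme needs no preprocessing. A short further argument covers every strand length $n\ge 4k/\eps$ with $O(1/\eps)$ preprocessing, provided that a machine word holds at least $1/\eps$ bits. The same inequality also proves that their algorithm for the capacity is correct.
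\end{abstract}

\section{Introduction}

A DNA storage system writes a message as a strand over the alphabet $\{A,C,G,T\}$ and recovers it by sequencing. A nanopore sequencer does not observe the bases one by one. It reports a current that depends on the $k$ bases occupying the pore, so neighboring readings are correlated, and different strands may look alike. Hulett, Chandak and Wootters~\cite{HCW} isolated these two effects in a noiseless model, specified by a mapping $f$ from $k$-mers to current levels. Its capacity $C_f$ is the exponential growth rate of the number of possible readouts.

The main coding result of~\cite{HCW}, Theorem~6 there, states that rate $C_f-\eps$ is achievable with linear-time encoding and decoding after $O(\frac1\eps 4^{1/\eps})$ preprocessing. The code concatenates blocks chosen from a list of strands with distinct readouts. The main task is to show that short blocks already have enough readouts. For this, \cite{HCW} builds a nondeterministic automaton, determinizes it, obtains a generating function by the transfer matrix method, and applies a theorem on the asymptotics of regular languages~\cite[Theorem~V.3]{FS}.

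One can instead cut a long readout into pieces of length $m$. Each piece is itself a readout, so there must be at least $2^{mC_f}$ readouts of length $m$. This holds for every $m$, with no unknown constant or threshold, and it is the only estimate that the theorem needs.

\medskip
\textbf{Contributions.} All results hold for every mapping $f$, and the constants in running times depend only on $f$.
\begin{enumerate}
\item In Sections~\ref{sec:bound} and~\ref{sec:block} we give a complete proof of the coding theorem, using no automata, linear algebra or external results. It shows that on sufficiently long strands no preprocessing is needed. It also recovers the guarantee that the argument of~\cite{HCW} gives for short strands, now with an explicit block length.
\item That argument takes preprocessing time of order $\ell4^\ell$, with $\ell$ proportional to $1/\eps$. It therefore leaves a constant in the exponent that is absent from the stated bound (Remark~\ref{rem:fixed}). In Section~\ref{sec:enum} we remove the exponential even for short strands: preprocessing time $O(1/\eps)$ suffices for every length $n\ge 4k/\eps$, if a machine word holds at least $1/\eps$ bits.
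\item In Section~\ref{sec:compute} we deduce from the same inequality the other theorem of~\cite{HCW}, that their algorithm computes $C_f$.
\end{enumerate}
The proof of the coding theorem does not depend on the last two items.

\subsection{Related Work}

The closest work is~\cite{HCW}, which contains the only earlier proof of the coding theorem that we know. The model, the two theorems, and the idea of coding in blocks while discarding the readings between them all come from that paper. We change the analysis of the rate and the choice of block length. We also store a whole number of bits in each block, which removes their step of converting the entire message to another base.

Our tools are classical, and the contribution is to observe that they suffice. The counting inequality is Fekete's subadditivity argument~\cite{Fekete}, which is standard in symbolic dynamics and constrained coding~\cite{LM,MRS}. Tabulating all blocks of logarithmic length is familiar from the ``Four Russians'' method~\cite{ADKF}. Section~\ref{sec:enum} combines Cover's enumerative coding~\cite{Cover} with the subset construction~\cite{RS}. We prove what we use of each. The general theory of constrained systems also supplies encoders with rates approaching capacity, by way of Perron--Frobenius theory and state splitting~\cite{MRS}; we need neither.

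Mao, Diggavi and Kannan~\cite{MDK} introduced an earlier, stochastic model of the sequencer. More recent papers study achievable rates for noisy models~\cite{RW} and codes that correct deletions for particular mappings~\cite{BYWY,YG}. We do not consider noise.

\section{Abstract Model of the Sequencer}

Let $B=\{A,C,G,T\}$, and fix a mapping $f:B^k\to\{0,\dots,b-1\}$, not necessarily balanced. Logarithms are to base $2$.

\begin{definition}[Channel and capacity~\cite{HCW}]\label{def:cap}
The \emph{readout} of a strand $s=s_1\cdots s_n\in B^n$ is the word
\[
f^*(s)=f(s_1\cdots s_k)\,f(s_2\cdots s_{k+1})\cdots f(s_{n-k+1}\cdots s_n).
\]
Let $N_m$ be the number of distinct readouts of length $m$, with $N_0=1$. The \emph{capacity} is
\[
C_f=\lim_{n\to\infty}\frac{\log N_{n-k+1}}{n}.
\]
\end{definition}

Lemma~\ref{lem:count} confirms that the limit exists. Since $1\le N_{n-k+1}\le 4^n$, we have $0\le C_f\le2$.

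\begin{definition}
A \emph{code} of length $n$ and rate $p/n$ consists of an encoder $E:\{0,1\}^p\to B^n$ and a decoder that recovers every $x$ from $f^*(E(x))$. A \emph{coding scheme achieves rate} $R$ if it provides a code of rate at least $R$ for every sufficiently large $n$.
\end{definition}

Running times refer to a word RAM whose words are long enough to address the input and the tables in use. Constants in $O(\cdot)$ may depend on $f$, and hence on $k$ and $b$. They never depend on $n$, $\eps$ or the block length.

\section{Bounding the Capacity}\label{sec:bound}

The number of readouts of any single length bounds the capacity from above.

\begin{lemma}\label{lem:count}
The limit defining $C_f$ exists, and $\log N_m\ge mC_f$ for every $m\ge0$.
\end{lemma}

\begin{proof}
Fix $m\ge1$. Any $m$ consecutive symbols of a readout form the readout of a substring of the strand. Cutting a readout of length $t$ into pieces of length $m$ and a shorter remainder thus gives $N_t\le N_m^{t/m}\,b^m$. Hence
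\[
\limsup_{t\to\infty}\frac{\log N_t}{t}\le\frac{\log N_m}{m}.
\]
Taking the lower limit as $m\to\infty$ shows that $(\log N_t)/t$ converges. Its limit is $C_f$, because $t/(t+k-1)\to1$, so the display is the required inequality. The case $m=0$ is trivial.
\end{proof}

\section{Coding Schemes}\label{sec:code}

\subsection{``Block'' Encoding}\label{sec:block}

As in~\cite{HCW}, we encode blocks separately and ignore every window that crosses a block boundary. Lemma~\ref{lem:count} shows that this loses at most $2k$ bits per block.

\begin{lemma}\label{lem:block}
For all integers $n\ge\ell\ge k$, there is a code of length $n$ and rate at least $C_f-4k/\ell$ that can be encoded and decoded in time $O(n)$, using tables built deterministically in time $O(\ell4^\ell)$.
\end{lemma}

\begin{proof}
Divide the $n$ positions into consecutive blocks of length $\ell$, the last possibly shorter. A block of length $j\ge k$ stores $p_j=\lfloor\log N_{j-k+1}\rfloor$ bits, by selecting one of $2^{p_j}$ strands of length $j$ with distinct readouts. A block of length $j<k$ is filled with $A$'s and stores $p_j=0$ bits. The readout of each block appears at a known position in the full readout, so the message can be recovered.

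By Lemma~\ref{lem:count} and $C_f\le2$,
\[
p_j\ \ge\ (j-k+1)C_f-1\ \ge\ jC_f-2k,
\]
where the first inequality is trivial for $j<k$. There are $\lceil n/\ell\rceil\le2n/\ell$ blocks, so together they store at least $n(C_f-4k/\ell)$ bits.

For each of the at most two block lengths $j\ge k$, insert the readouts of all $4^j$ strands into a trie. Number its $N_{j-k+1}$ leaves from $0$, and record one strand for each leaf in an array. This takes time $O(\ell4^\ell)$. The encoder reads $p_j\le2\ell$ bits as an array index and copies the strand stored there. The decoder follows the block's readout down the trie and writes the leaf number in $p_j$ bits. Both take time $O(\ell)$ per block, and $O(n)$ in all.
\end{proof}

It remains to choose $\ell$.

\begin{theorem}[{Coding theorem; cf.~\cite[Theorem~6]{HCW}}]\label{thm:main}
For every mapping $f$ and every $\eps>0$, some coding scheme achieves rate $C_f-\eps$ with encoding and decoding time $O(n)$ and preprocessing time $O(\frac1\eps4^{1/\eps})$. In fact, one scheme with no preprocessing does so for all $\eps$: its rate is at least $C_f-4k/\lfloor\frac14\log n\rfloor$ at every length $n\ge16^k$.
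\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:block} with $\ell=\lfloor\frac14\log n\rfloor$. The tables take time $O(\sqrt n\log n)$, so the encoder and the decoder can each build them within their own $O(n)$ running time. The loss in rate is at most $4k/\ell$, which is below $\eps$ for all sufficiently large $n$.
\end{proof}

\begin{remark}[Fixed block length]\label{rem:fixed}
The guarantee in Theorem~\ref{thm:main} reaches $C_f-\eps$ when $n$ is exponential in $k/\eps$. For shorter strands and $0<\eps\le2$, take $\ell=\lceil4k/\eps\rceil$ in Lemma~\ref{lem:block}. This gives rate $C_f-\eps$ for every $n\ge\ell$, with preprocessing time $O(\ell4^\ell)$. That is what the argument in~\cite{HCW} establishes, there with an unspecified constant in place of $4k$.

The final step of that argument writes $O(\ell4^\ell)$ as $O(\frac1\eps4^{1/\eps})$, which in general requires allowing a constant in the exponent. For instance, in the example of~\cite[Section~5.1]{HCW} with $b=4$ and $C_f=2$, the block length is $2(k-1)/\eps$. Theorem~\ref{thm:main} meets the bound as written, and the next subsection meets it for short strands as well.
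\end{remark}

\subsection{``Enumerative'' Encoding}\label{sec:enum}

To avoid large tables on short strands, we compute the lexicographic rank of a readout instead of storing it. Let $Q=B^{k-1}$. For $S\subseteq Q$ and a current level $a$, put
\[
S\cdot a=\{\text{the last $k-1$ bases of }qx \;:\; q\in S,\ x\in B,\ f(qx)=a\}.
\]
For a word $u$, define $S\cdot u$ by applying its symbols from left to right. By induction on the length of $u$, the set $Q\cdot u$ consists of the final $(k-1)$-mers of the strands with readout $u$. In particular,
\begin{equation}\label{eq:readout}
u\text{ is a readout}\iff Q\cdot u\ne\emptyset.
\end{equation}

The following theorem assumes words of at least $1/\eps$ bits. Any machine that can index a table of size $4^{1/\eps}$ with one word satisfies this assumption.

\begin{theorem}\label{thm:short}
Let $0<\eps\le2$, and suppose that a machine word holds at least $1/\eps$ bits. For every mapping $f$, after preprocessing time $O(1/\eps)$, a code of any length $n\ge4k/\eps$ and rate at least $C_f-\eps$ can be encoded and decoded in time $O(n)$.
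\end{theorem}

\begin{proof}
Use the blocks and the numbers $p_j$ of Lemma~\ref{lem:block}, with $\ell=\lceil4k/\eps\rceil$. The rate is then as claimed, and we only have to replace the tables.

Let $w_i(S)$ count the words $u$ of length $i$ with $S\cdot u\ne\emptyset$. Then $w_0(S)$ is $1$ for nonempty $S$ and $0$ otherwise, and
\begin{equation}\label{eq:rec}
w_i(S)=\sum_{a=0}^{b-1}w_{i-1}(S\cdot a).
\end{equation}
Precompute these numbers for all $i\le\ell$ and $S\subseteq Q$. Each is at most $b^\ell$ and so fits in $O(1)$ words, and the number of sets $S$ depends only on $k$. The time is therefore $O(\ell)=O(1/\eps)$. By~\eqref{eq:readout} we have $N_i=w_i(Q)$, so the values of $p_j$ needed for a given $n$ can be found in time $O(\ell)$.

Consider a block of length $j\ge k$, and let $m=j-k+1$. For a readout $u=u_1\cdots u_m$, write $S_0=Q$ and $S_i=S_{i-1}\cdot u_i$. Grouping the lexicographically smaller readouts by the first position at which they differ from $u$ shows that their number is
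\[
\operatorname{rank}(u)=\sum_{i=1}^m\ \sum_{a<u_i}w_{m-i}(S_{i-1}\cdot a).
\]
The decoder outputs this number.

The encoder is given an integer $0\le r<2^{p_j}\le w_m(Q)$. For $i=1,\dots,m$, it runs through $a=0,1,\dots$, subtracting $w_{m-i}(S_{i-1}\cdot a)$ from $r$ as long as the result is nonnegative. It takes $u_i$ to be the first $a$ for which the subtraction cannot be made. By~\eqref{eq:rec} and induction, such an $a$ exists, and $0\le r<w_{m-i}(S_i)$ after step $i$. At the end, $S_m\ne\emptyset$ and $r=0$, so $u$ is the readout of the requested rank.

Finally, the encoder picks $q_m\in S_m$. For $i=m,\dots,1$, it picks $q_{i-1}\in S_{i-1}$ and $x_i\in B$ witnessing that $q_i\in S_{i-1}\cdot u_i$. It outputs $q_0x_1\cdots x_m$, whose readout is $u$. Encoding and decoding both take time $O(\ell)$ per block, and $O(n)$ in all.
\end{proof}

\section{Computing the Capacity}\label{sec:compute}

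Algorithm~1 of~\cite{HCW} can be described as follows. Number the subsets of $Q$ by $0,\dots,K-1$, starting with $Q$ itself, and add a final state $K$. Define a matrix $T$ by letting $T_{S,S'}$ count the levels $a$ with $S\cdot a=S'$, and setting $T_{S,K}=1$ for nonempty $S$. The remaining entries are zero. (Sending undefined transitions to the state $\emptyset$ would change nothing below, since no path leads from there to $K$.) The algorithm forms the rational function
\[
g_f(z)=(-1)^K\,\frac{\det(I-zT:K,0)}{z\det(I-zT)},
\]
where the numerator omits row $K$ and column $0$. It writes $g_f=P/D$ in lowest terms and returns $\log(1/r)$, where $r$ is the least positive root of $D$.

The proof in~\cite{HCW} locates this root with the Exponential Growth Formula of~\cite{FS}. Given Lemma~\ref{lem:count}, comparison with a geometric series is enough.

\begin{theorem}[{\cite[Theorem~2]{HCW}}]
For every mapping $f$, this algorithm returns $C_f$.
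\end{theorem}

\begin{proof}
Counting paths and using~\eqref{eq:readout} gives $(T^{m+1})_{0,K}=N_m$. By Cramer's rule, $zg_f(z)$ is the $(0,K)$ entry of $(I-zT)^{-1}=\sum_{i\ge0}z^iT^i$. So the power series of $g_f$ is $G(z)=\sum_{m\ge0}N_mz^m$.

Put $\rho=2^{-C_f}$. Since $N_m^{1/m}\to1/\rho$, the series converges on $[0,\rho)$, and $P=DG$ there. A root of $D$ in this interval would also be a root of $P$, so there is none. By Lemma~\ref{lem:count}, $G(z)\ge\sum_m(z/\rho)^m\to\infty$ as $z\uparrow\rho$. Hence $D(\rho)=\lim_{z\uparrow\rho}P(z)/G(z)=0$, and $r=\rho$.
\end{proof}

\section{Conclusion}

The coding theorem for the abstract nanopore channel rests on two facts: a piece of a readout is a readout, and strands can be concatenated freely. The first supplies enough short blocks, and the second assembles them into a code. A quantitative question remains for strands of length $O(k/\eps)$. There the tables of Lemma~\ref{lem:block} take time exponential in $k/\eps$, while the preprocessing in Theorem~\ref{thm:short} hides a factor $2^{4^{k-1}}$. Can rate $C_f-\eps$ be attained at such lengths with all running times polynomial in $4^k$ and $1/\eps$?

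\end{document}
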